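# Doubly Exponential Lower Bounds for Randomized Variants of Murty's Algorithm on P-Matrix Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Morris showed that directed cycles can force RANDOM-EDGE to make $\frac{n-1}{2}!$ pivots on a linear complementarity problem with an $n\times n$ P-matrix. We show that cycles can make closely related algorithms doubly exponential. If the pivot is chosen uniformly among the first $k$ violated indices, where $2\le k\le n/80$, the expected number of pivots can be at least $\exp(2^{n/(2k-1)-36})$. If a fixed coin decides at each step between the least-index rule and the most-negative rule, the worst-case expectation is $\exp(\Theta(2^n))$. Finally, suppose that the rank of the pivot among the violated indices, counted from either end, is drawn at each step from a fixed distribution with finite support. Then the worst case is at least doubly exponential, unless the algorithm is Murty's least-index rule or its mirror image.

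## 1 Introduction and terminology

The *linear complementarity problem* (LCP) with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for a solution of
$$w-Mz=q,\qquad w,z\ge0,\qquad w^Tz=0 .$$
We assume that $M$ is a *P-matrix*, that is, a matrix with positive principal minors. There is then exactly one solution [13].

For $u\in\{0,1\}^n$, let $B_u$ be the matrix whose $i$th column is that of $I$ when $u_i=0$ and that of $-M$ when $u_i=1$. Put $s(u)=B_u^{-1}q$. All problems in this paper are *nondegenerate*: no component of any $s(u)$ is zero. An index $i$ is *violated* at $u$ if $s(u)_i<0$, and a *pivot* on a violated index $i$ replaces $u_i$ by $1-u_i$. The pivots orient the edges of the $n$-cube. This orientation is called a *P-cube*, and its sink gives the solution. A *principal pivot algorithm* makes pivots until it reaches the sink, and the *length* of a run is the number of pivots. We need the following facts, due to Stickney and Watson.

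THEOREM **1.1** *[14] Each face of a P-cube is a P-cube and has exactly one sink. A vertex at Hamming distance $d$ from the sink is joined to it by a directed path of length $d$.*

Murty's algorithm [11] always pivots on the least violated index. Its length is at most $2^n-1$, and this value is attained [12]. RANDOM-EDGE pivots on a uniformly random violated index. Morris discovered that this can be slower than inspecting every vertex.

THEOREM **1.2** *[10] For odd $n$ there is an $n$-dimensional P-cube, with a starting vertex, on which RANDOM-EDGE has expected length at least $\frac{n-1}{2}!$.*

We ask how much damage cycles can do to a randomized algorithm that terminates with probability one. For RANDOM-EDGE itself there is little room beyond Theorem 1.2, because Theorem 1.1 gives an upper bound of $n^{O(n)}$. This is noted by Foniok, Fukuda, Gärtner and Lüthi [3], who also prove that Murty's algorithm solves Morris's examples in $O(n^2)$ pivots under every ordering of the indices. We know of no published bound beyond the order $n^{O(n)}$ for a principal pivot algorithm that terminates with probability one on all P-cubes.

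The lower bounds for randomized rules in [4], [7], [9] concern acyclic orientations, where no run is longer than the number of vertices. The same is true of the work closest to ours in its choice of algorithms. Disser and Mosis [2] give an exponential bound for combinations of three classical simplex rules. Disser, Loho, Maat and Mosis [1] give a superpolynomial bound for deterministic simplex rules with limited memory that select a candidate by the rank of its index.

We show that the damage can be doubly exponential. By Theorem 4.5, this happens to every algorithm that stays among the first $k$ violated indices and passes over the least one with probability at least $\varepsilon$ whenever it has a choice, for fixed $k\ge2$ and $\varepsilon>0$. For example, choosing between the first two violated indices by a fair coin can cost $\exp(\Omega(2^{n/3}))$ pivots. Theorem 4.7 gives the order $\exp(\Theta(2^n))$ for a random mixture of the least-index and most-negative rules. No algorithm that takes Murty's pivot with probability bounded away from zero can exceed this order. Theorem 5.1 treats algorithms that choose from both ends of the list. In particular, a coin toss between Murty's algorithm and its mirror image is doubly exponential, although each of the two needs fewer than $2^n$ pivots.

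The examples start from the cyclic 3-cube of [14], which is also the first cyclic member of Morris's sequence. We replace one of its coordinates by a counter modeled on the Klee–Minty cube [8]. To advance the counter by two, an algorithm has to travel once around the cycle. During part of this trip the edges of the counter are reversed, and deviations from the least index drive it backward. The result is a random walk against a drift on exponentially many positions.

## 2 Randomized variants of Murty's algorithm

In each of the following algorithms, the violated indices are listed in increasing order, and fresh randomness is used at each step.

ALGORITHM **2.1** (RANDOM-EDGE($k$)) *Pivot on an index chosen uniformly from the first $k$ entries of the list, or from the whole list if it is shorter.*

This is Murty's algorithm when $k=1$, and RANDOM-EDGE when $k=n$.

ALGORITHM **2.2** (MIXED($\varepsilon$)) *With probability $\varepsilon$, pivot on an index minimizing $s(u)_i$. Otherwise pivot on the first entry of the list.*

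ALGORITHM **2.3** (RANDOM-RANK($\rho$)) *Draw a nonzero integer $r$ from the distribution $\rho$. Pivot on entry $|r|$ of the list, counted from the left if $r>0$ and from the right if $r<0$. If the list is too short, use the last entry counted.*

The first lower bound applies to a larger class, whose members may use memory and numerical data.

DEFINITION **2.4** *A pivot is $k$-limited if fewer than $k$ violated indices precede its index. An algorithm is $(k,\varepsilon)$-perturbed if all its pivots are $k$-limited and, whenever two or more indices are violated, it avoids the least one with probability at least $\varepsilon$, conditional on the past.*

For $k\ge2$, RANDOM-EDGE($k$) is $(k,\frac12)$-perturbed. We begin with upper bounds.

PROPOSITION **2.5** *Let $N=(k+1)^{\lceil n/k\rceil}-1$. From every vertex of an $n$-dimensional P-cube, the sink can be reached by at most $N$ pivots, all $k$-limited. Consequently:*

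1. *RANDOM-EDGE($k$) has expected length at most $Nk^N$.*
2. *An algorithm that at every step takes the least violated index with conditional probability at least $\delta>0$ has expected length at most $2^n\delta^{-2^n}$.*

**Proof** If $n\le k$, every pivot is $k$-limited and Theorem 1.1 gives the path. If $n>k$, fix the last $k$ coordinates and move, by induction, to the sink of the resulting face. All violated indices are now among the last $k$, so any pivot is $k$-limited. Unless we are at the sink of the cube, Theorem 1.1 supplies a pivot that makes one more of these $k$ coordinates agree with the sink. Take it and repeat. At most $k$ such pivots are made and at most $k+1$ faces are solved. The required length $\ell(n)$ therefore satisfies $\ell(n)+1\le(k+1)(\ell(n-k)+1)$, which proves the first assertion.

From any vertex, RANDOM-EDGE($k$) follows such a path with probability at least $k^{-N}$. Dividing the run into stretches of $N$ pivots gives statement 1. The same argument with $k=1$ gives statement 2. ∎

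## 3 Counters and chains

We describe our problems by linear equations in unknowns $x\in\mathbb R^n$ and some auxiliary unknowns $y$.

LEMMA **3.1** *Consider a system*
$$G\binom{x}{y}=c+Hz,\qquad z_i=u_ix_i\quad(i=1,\dots,n),$$
*where $G,H,c$ are constant and $G$ is square. Suppose that it has a unique solution for every $u\in[0,1]^n$. Then there are a P-matrix $M$ and a vector $q$ such that $s(u)_i=(2u_i-1)x_i$ at every vertex $u$.*

**Proof** The case $u=0$ shows that $G$ is invertible. After multiplication by $G^{-1}$, the first $n$ equations read $x=b+Az$, and the others determine $y$. Thus $\det(I-A\,\mathrm{diag}(u))$ never vanishes on $[0,1]^n$. It equals $1$ at the origin, so it is positive throughout. Its values at the vertices are the principal minors of $M=I-A$.

Put $q=-b$ and $w=z-x$. Then $w-Mz=q$. Moreover, $(w_i,z_i)$ is $(-x_i,0)$ if $u_i=0$ and $(0,x_i)$ if $u_i=1$. ∎

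So a coordinate equal to $0$ is violated when $x_i>0$, and a coordinate equal to $1$ is violated when $x_i<0$. We build systems from parts, each having one real *input* and one real *output*. Coordinates are numbered locally within a part. Fix $k\ge1$, put $K=2k-1$, and let $\mu>2$ be a parameter.

A *level* with input $\xi$ has $K$ coordinates, an auxiliary unknown $x_{K+1}$, and equations
$$x_{i+1}=x_i+(\mu^2-1)u_ix_i\quad(1\le i\le K),\qquad x_1+\mu^{-K}x_{K+1}=\xi .$$
Its output is $\xi-2x_1$. Put $\Gamma=\mu^{-K}\prod_i(1+(\mu^2-1)u_i)$, which is positive on $[0,1]^K$. The equations have a unique solution, in which $x_1=\xi/(1+\Gamma)$ and every $x_i$ is a positive multiple of $\xi$. The output is $\gamma\xi$, where
$$\gamma=\frac{\Gamma-1}{\Gamma+1}\in(-1,1).$$
At a vertex with $\nu$ ones, $\Gamma=\mu^{2\nu-K}$. As $K$ is odd, $|\gamma|\ge1-2/\mu$, and $\gamma>0$ exactly when the ones are in the majority.

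A *counter* consists of levels $1,\dots,L$. Its input $\xi$ is the input of level $L$, and the output of level $j+1$ is the input of level $j$. The output of the counter is the average of $\xi$ and the output of level 1. It equals $g\xi$, where
$$g=\tfrac12(1+\gamma_1\cdots\gamma_L)\in(0,1).$$
At a vertex, the *signal* $\beta$ of the counter is $1$ if $\gamma_1\cdots\gamma_L>0$, and $0$ otherwise. Then $|g-\beta|\le L/\mu$.

For $k=1$ and constant input, this is the Klee–Minty orientation as described in [5]. Duplicating parts of a construction so that it withstands random choices is an idea used in [4] and [9]. Here the copies vote.

Let $a_j$ be the number of ones in level $j$ if $\gamma_{j+1}\cdots\gamma_L>0$, and the number of zeros otherwise. Level $j$ has $K-a_j$ violated indices when the input of the counter is positive, and $a_j$ when it is negative. A pivot in level $j$ increases $a_j$ by one in the first case and decreases it by one in the second.

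Call the pivot a *crossing* if it changes the majority in its level, that is, if it moves $a_j$ between $k-1$ and $k$. A crossing changes the signal and replaces $a_i$ by $K-a_i$ for all $i<j$. Any other pivot changes only $a_j$. Let $b_j=1$ if $a_j\ge k$, and $b_j=0$ otherwise. The *position* of the counter is
$$h=\sum_{j=1}^L b_j2^{j-1}.$$
A pivot in level $j$ is *orderly* if each level $i<j$ has fewer than $k$ violated indices. When the levels are indexed in increasing order, $k$-limited pivots are orderly.

LEMMA **3.2**

1. *A counter has at least $k$ violated indices if its input is positive and $h<2^L-1$, or if its input is negative and $h>0$.*
2. *An orderly crossing changes $h$ by $+1$ under positive input and by $-1$ under negative input. Every crossing under negative input decreases $h$.*
3. *While the input keeps its sign, at most $(k-1)L$ successive pivots of the counter are not crossings. While the input is negative, a counter starting at position $h$ makes at most $(h+1)kL$ pivots.*

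**Proof** Level $j$ has at least $k$ violated indices exactly when $b_j=0$ under positive input, or $b_j=1$ under negative input. This proves statement 1. It also shows that an orderly crossing under positive input changes $b_jb_{j-1}\cdots b_1$ from $01\cdots1$ to $10\cdots0$, and that one under negative input does the reverse. Any crossing under negative input changes $b_j$ from $1$ to $0$ and preserves the higher bits. This proves statement 2.

Between crossings, each $a_j$ moves monotonically within $\{0,\dots,k-1\}$ or within $\{k,\dots,K\}$. Together with statement 2, this gives statement 3. ∎

We will use the finer measure of progress
$$X=Kh+\sum_{j=1}^L\min(a_j,K-a_j).$$
It is zero exactly when every $a_j$ is zero. Under negative input, this means that the counter has no violated index. A vertex with $X=0$ is obtained by setting the levels in the order $L,L-1,\dots,1$.

LEMMA **3.3** *Under positive input, a sequence of orderly pivots that ends with its $r$th crossing increases $X$ by at most $3kr$. Under negative input, a sequence of $t$ orderly pivots decreases $X$ by at least $t-2k$.*

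**Proof** A crossing preserves all the minima, so an orderly crossing changes $X$ by $K$ under positive input and by $-K$ under negative input. Any other pivot changes $X$ by $\pm1$.

Under positive input, the change $+1$ requires $b_j=0$. Since the pivot is orderly, $j$ must be the lowest level with this property. Under negative input, $j$ must likewise be the lowest level with $b_j=1$. In either case a stretch without crossings contains at most $k-1$ such pivots.

The first sequence therefore increases $X$ by at most $r(K+k-1)\le3kr$. Suppose the second has $r$ crossings and $d$ pivots that increase $X$. Then $d\le(k-1)(r+1)$, and $X$ changes by
$$-Kr+d-(t-r-d)=-t-2(k-1)r+2d\le-t+2(k-1).\qquad∎$$

The other part is a *chain*. It has $m$ coordinates, input $y_0=\xi$, output $y_m$, and equations
$$x_j=y_{j-1}-j/\mu,\qquad y_j=j/\mu+u_jx_j\qquad(1\le j\le m).$$
Since $y_j=u_jy_{j-1}+(1-u_j)j/\mu$, the output for $u\in[0,1]^m$ is $g\xi+e$. Here $g=u_1\cdots u_m$, and $e\in[0,m/\mu]$ does not depend on $\xi$. At a vertex, the *signal* of the chain is $\beta=g$. We write $f$ for the first coordinate equal to zero, with $f=m+1$ if there is none.

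LEMMA **3.4** *If $\xi<0$, the violated indices of the chain are its ones. If $\xi>m/\mu$, they are $f$ (provided $f\le m$) and the ones after $f$.*

**Proof** For $j\le f$ we have $x_j=\xi-j/\mu$. For $j>f$ we have $x_j=(i-j)/\mu<0$, where $i$ is the last zero before $j$. ∎

## 4 A sequence of doubly exponential examples

In the notation of Lemma 3.1, the cyclic example of Stickney and Watson is $x_i=1-2z_{i+1}$, with subscripts modulo 3. We substitute a part for each of its coordinates:

- Part 1 is a counter with $L$ levels, called *the counter*.
- Part 2 is a counter with one level, called the *relay*.
- Part 3 is a chain with $m\ge k$ coordinates.

Set $\mu=100(m+L)$. Denote the input of part $i$ by $\xi_i$, and impose
$$\xi_i=1-2\cdot(\text{output of part }i+1).$$
The coordinates are ordered with the chain first, then the relay, then levels $1,\dots,L$ of the counter. We call this system the *ring*. It has $m+K(L+1)$ coordinates. Its *state* at a vertex is the string $\beta_1\beta_2\beta_3$ of the three signals.

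LEMMA **4.1** *The ring defines a nondegenerate LCP with a P-matrix. At every vertex $|\xi_i|>0.09$, and $\xi_i<0$ if and only if $(\beta_{i+1},\beta_{i+2})=(1,0)$.*

**Proof** Let all coordinates lie in $[0,1]$. The unknowns of each part are determined by its input, and the three outputs are $g_1\xi_1$, $g_2\xi_2$ and $g_3\xi_3+e$. The resulting three equations for the inputs have determinant $\Delta=1+8g_1g_2g_3\in[1,9]$. Hence Lemma 3.1 applies. Solving the equations gives
$$\Delta\xi_i=1-2g_{i+1}+4g_{i+1}g_{i+2}+\delta_i,\qquad(\delta_1,\delta_2,\delta_3)=(4g_2e,\,-2e,\,-8g_1g_2e).$$
At a vertex, $|g_i-\beta_i|\le0.01$ and $0\le e\le0.01$. The right side is therefore within $0.02+0.04+0.08$ of $1-2\beta_{i+1}+4\beta_{i+1}\beta_{i+2}$. This last number is $-1$ when $(\beta_{i+1},\beta_{i+2})=(1,0)$, and is $1$ or $3$ otherwise. The claim about signs follows, and $|\xi_i|\ge0.86/9>0.09$. Since $m/\mu\le0.01$, no $x_j$ is zero. ∎

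The entries of $M$ and $q$ are rational, and their encoding length is polynomial in the dimension. The states that we will meet, with the signs of the inputs, are as follows.

| state | 111 | 011 | 001 | 101 | 100 | 110 or 010 |
|---|---|---|---|---|---|---|
| counter, $\xi_1$ | + | + | + | + | + | − |
| relay, $\xi_2$ | + | − | − | + | + | + |
| chain, $\xi_3$ | + | + | + | − | − | + |

A *forward phase* starts at a vertex with $\beta_2=\beta_3=1$ and ends on first reaching $(\beta_2,\beta_3)=(1,0)$. The *backward phase* that follows ends on the first return to $\beta_2=\beta_3=1$. The two together form a *round*.

LEMMA **4.2** *Suppose that the pivots of a forward phase are $k$-limited.*

1. *The state moves along the list $111,011,001,101,100,110$, starting from its first or second entry.*
2. *The counter makes pivots only in the states $111$ and $001$, and each of these states is left at the first crossing of the counter.*
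3. *The phase has at most $m+3K+2kL$ pivots.*
4. *If the phase is completed, its last pivot is in the relay, and the chain then has at most $k-1$ ones.*
5. *The phase is completed if the counter starts with $h\le2^L-3$.*

**Proof** In state $111$, the chain has no violated index. Pivots in the relay only enlarge its majority. The state can therefore change only by a crossing of the counter, which leads to $011$.

In state $011$, the chain still has no violated index, and the relay has at least $k$. All pivots are made in the relay until its majority changes, which gives $001$. Here the argument for $111$ applies again, and the next state is $101$.

In state $101$, all $m\ge k$ indices of the chain are violated. The next pivot is in the chain and gives $100$. In that state the chain can only lose ones. The relay has at least $k$ violated indices, so the counter does not move. The state is left by a crossing of the relay, which gives $110$. This pivot is $k$-limited, so the chain has fewer than $k$ violated indices, and hence fewer than $k$ ones. This proves statements 1, 2 and 4.

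The chain makes at most $m$ pivots. The relay makes at most $K$ in each of three periods of constant input sign. The counter makes at most $kL$ in each of two states, by Lemma 3.2. This proves statement 3.

If $h\le2^L-3$ initially, then $h\le2^L-2$ in the states $111$ and $001$, so the counter has a violated index there. We have found violated indices in the other states as well. The phase cannot stop at the sink, and statement 5 follows. ∎

LEMMA **4.3** *Suppose that a backward phase starts with at most $k-1$ ones in the chain. Whatever pivots are used, the phase is completed, and the following hold during it.*

1. *The counter has negative input, and the first violated index of the ring is the first zero $f$ of the chain.*
2. *At least $m-k+1$ pivots are made on the current $f$. At most $2(k-1)$ other pivots are made outside the counter.*
3. *Initially $f\le k$. A pivot on $f$ increases it by at most $k$, and other pivots leave it unchanged.*

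**Proof** While $(\beta_2,\beta_3)=(1,0)$, the signs of the inputs are $(-,+,+)$. The relay can only change its at most $k-1$ zeros to ones, so $\beta_2$ stays equal to $1$. By Lemma 3.4, a pivot in the chain either changes the first zero to a one or removes a one lying after it. No one is ever created after the first zero, and at most $k-1$ are there initially. The phase ends when the chain has no zeros, and it starts with at least $m-k+1$. These observations give statements 1–3.

The counter makes finitely many pivots by Lemma 3.2, and $f$ is violated until the phase ends. So the phase is completed. ∎

Let $u^0$ be the vertex at which the chain and the relay consist of ones and the counter has $X=0$. The next proof is an exponential drift argument of the usual kind (see [6]).

PROPOSITION **4.4** *Let $k\ge1$, $L\ge2$, $0<\varepsilon\le1$ and $m\ge k+20k/\varepsilon$. Suppose that an algorithm started at $u^0$ satisfies the following conditions.*

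1. *Its pivots in forward phases are $k$-limited, and all its pivots in the counter are orderly.*
2. *At each step of a backward phase with $X>0$, it avoids $f$ with conditional probability at least $\varepsilon$.*

*Put $R=\exp(K(2^L-2))$. Then the expected length is at least $R-1$. The probability that the length is at most $t$ is at most $(t+1)/R$.*

**Proof** Number the rounds $0,1,2,\dots$, and let $X_t$ be the value of $X$ at the start of round $t$. Let $\tau$ be the first $t$ for which round $t$ starts with $h\ge2^L-2$. By Lemmas 4.2 and 4.3, all earlier rounds are completed. So the length is at least $\tau$.

Fix a round $t<\tau$ and condition on the history before it. Its forward phase increases $X$ by at most $6k$, by Lemmas 4.2 and 3.3. Among the first $m-k+1$ steps of its backward phase, let $V$ count those that avoid $f$ or are taken with $X=0$. Each step is counted with conditional probability at least $\varepsilon$. Since $1-\exp(-1)>\frac12$,
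$$\mathbb E\exp(-V)\le(1-\varepsilon/2)^{m-k+1}\le\exp(-10k).$$

If $X$ is zero at some point of the backward phase, it stays zero until the phase ends. Otherwise, at least $V-2k$ pivots are made in the counter, by Lemma 4.3. They decrease $X$ by at least $V-4k$, by Lemma 3.3. Hence
$$X_{t+1}\le\max(0,\;X_t+10k-V),$$
and the conditional expectation of $\exp(X_{t+1})$ is at most $1+\exp(X_t)$.

We have $X_0=0$, and $\exp(X_\tau)\ge R$ when $\tau$ is finite. Summing over the rounds gives
$$R\cdot\Pr(\tau\le t)\le\mathbb E\exp(X_{\min(\tau,t)})\le1+\mathbb E\min(\tau,t).$$
This proves the probability bound. If $\mathbb E\tau$ is finite, letting $t\to\infty$ gives $\mathbb E\tau\ge R-1$. ∎

THEOREM **4.5** *Let $k\ge2$, $0<\varepsilon\le1$ and $n\ge20(2k-1)/\varepsilon$. There is an $n$-dimensional P-cube, with a starting vertex, on which every $(k,\varepsilon)$-perturbed algorithm has expected length at least*
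$$\exp\left(2^{\,n/(2k-1)-18/\varepsilon}\right).$$

**Proof** Use the ring with $L=\lceil n/K-18/\varepsilon\rceil\ge2$ and $m=n-K(L+1)$. Since $K\ge3k/2$,
$$m\ge K(18/\varepsilon-2)\ge24k/\varepsilon\ge k+20k/\varepsilon.$$
Condition 1 of Proposition 4.4 holds because all pivots are $k$-limited. In a backward phase with $X>0$, the least violated index is $f$ and the counter contains another one. So condition 2 holds too. Finally, $K\ge3$ and $L\ge2$ imply $K(2^L-2)\ge2^L+2$, so $R-1\ge\exp(2^L)$. ∎

Taking $\varepsilon=\frac12$ and using Proposition 2.5, we obtain the following bounds.

COROLLARY **4.6** *For $2\le k\le n/80$, the largest expected length $E(n,k)$ of RANDOM-EDGE($k$) on an $n$-dimensional P-cube satisfies*
$$2^{\,n/(2k-1)-36}\le\ln E(n,k)\le(1+\ln k)(k+1)^{\lceil n/k\rceil}.$$

Thus $E(n,k)=2^{2^{\Theta(n)}}$ for each fixed $k\ge2$. Even for $k$ as large as $n/(3\log_2n)$, it is at least $\exp(\Omega(n^{3/2}))$, which exceeds the worst case of unrestricted RANDOM-EDGE.

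Both conclusions survive a random initial permutation of the indices, as in RANDOM-PERMUTATION, and a random starting vertex. The ordering and starting vertex used above occur with probability $1/(2^nn!)$, and this factor is negligible here.

With $k=1$, the ring attains the order of the general upper bound in Proposition 2.5.

THEOREM **4.7** *For fixed $0<\varepsilon<1$, the largest expected length of MIXED($\varepsilon$) on a nondegenerate LCP with an $n\times n$ P-matrix is $\exp(\Theta(2^n))$.*

**Proof** The upper bound is Proposition 2.5 with $\delta=1-\varepsilon$. For the lower bound, take the ring with $k=1$, $m=1+\lceil20/\varepsilon\rceil$ and $L=n-m-1$.

Let $D_1,D_2$ be positive diagonal matrices. The problem $(D_1MD_2^{-1},D_1q)$ has variables $D_1w$ and $D_2z$. Its matrix is a P-matrix, and its P-cube is the same as that of $(M,q)$. The basic variables take finitely many values, none of them zero. We can therefore choose the scaling so that, at every vertex, their absolute values decrease along a prescribed ordering of the $2n$ variables. We prescribe this ordering:

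- first the variables $z_i$ of the chain, by increasing index;
- then the variables $w_i,z_i$ of the relay and the counter, by increasing index;
- last the variables $w_i$ of the chain.

In a forward phase no zero of the chain is violated. The most-negative rule then agrees with Murty's rule, so every pivot is $1$-limited.

In a backward phase, since $k=1$, the only violated index outside the counter is $f$, and its basic variable is $w_f$. Murty's rule takes $f$. When $X>0$, the most-negative rule takes the least violated index of the counter, and this pivot is orderly. Proposition 4.4 now gives expected length at least $\exp(2^{n-m-1}-2)-1$. ∎

## 5 Choosing from both ends

An algorithm that can take the greatest violated index may move the highest level of the counter directly. We prevent this by placing a second counter at the end of the ordering.

THEOREM **5.1** *Let $\rho$ be a fixed distribution on $\{\pm1,\dots,\pm k\}$. If $\rho$ is concentrated on $1$, or concentrated on $-1$, then RANDOM-RANK($\rho$) has length less than $2^n$ on every $n$-dimensional P-cube. In every other case, for all large $n$, there is an $n$-dimensional P-cube, with a starting vertex, on which its expected length is at least*
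$$\exp\left(2^{\,n/(4k-2)-O(\log n)}\right).$$

**Proof** The first assertion is the bound for Murty's algorithm. If $\rho$ is supported on positive integers and $\rho(1)<1$, the algorithm is $(k,1-\rho(1))$-perturbed and Theorem 4.5 applies. Negative support is symmetric. We may thus assume that $\alpha=\Pr(r<0)$ lies strictly between $0$ and $1$. A step is *left* if $r>0$ and *right* if $r<0$. Implied constants may depend on $\rho$ and $k$.

*The example.* Take the ring with $m=3k$ and add two counters whose outputs are not used.

- The *shield* has $L$ levels and input $\xi_1$. It follows the ring in the ordering, with its level 1 last.
- The *timer* has $L'=\lceil3\log_2L\rceil+1$ levels and input $y_k-y_{2k}-0.05$, where the $y_j$ belong to the chain. It precedes the ring, with its level 1 first.

Neither affects the unknowns of the ring, and Lemma 3.1 still applies. If $f\le k$, both $y_k$ and $y_{2k}$ lie in $[0,0.01]$. If $f>2k$, both equal $\xi_3$. In the remaining case $y_k=\xi_3$ and $y_{2k}\in[0,0.01]$. So the input of the timer is positive when $\xi_3>0$ and $k<f\le2k$, and negative otherwise. In particular, the problem is nondegenerate.

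Choose the largest $L$ with $3k+K(2L+L'+1)\le n$, so that $L=n/(2K)-O(\log n)$. Any remaining coordinates are given the equation $x_i=-1$ and start at zero, so they are never violated. Start the ring at $u^0$, and the timer and shield at position zero.

Let $Y$ be the sum of the positions of the counter and the shield, and put $N=2^L-1$. We follow the run until $Y$ reaches $N$.

*Forward phases.* While $Y<N$, the counter and the shield each have at least $k$ violated indices. In particular, the run cannot end. Every right step is an orderly pivot in the shield. Every left step is a $k$-limited pivot in the timer or the ring. So Lemma 4.2 describes the pivots of the ring, and each step increases $Y$ by at most one.

The timer has negative input throughout the phase. By Lemmas 3.2 and 4.2, there are $O(L)$ left steps if the timer starts at position zero, and $O(L^4)$ in any case. A completed phase ends with a left step in the relay. The timer then has fewer than $k$ violated indices, so its position is zero.

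Let $U$ be the number of steps of the phase that we follow. Fix $\theta>0$ with $\alpha\exp(\theta)<1$. The waiting times $W$ between left steps are independent and geometric, and $\mathbb E\exp(\theta W)$ is finite. Hence, conditional on the past,
$$\mathbb E\exp(\theta U)\le\begin{cases}\exp(O(L))&\text{if the timer starts at position zero,}\\ B&\text{always,}\end{cases}\tag{1}$$
where $1\le B=\exp(O(L^4))$.

*Backward phases.* Lemma 4.3 describes the pivots of the ring. The input of the timer changes sign at most twice, and that of the shield is negative. Both therefore make finitely many pivots, and the phase is completed. During it, $Y$ does not increase.

Suppose that the phase ends with $Y>0$. Then the counter and the shield together have at least $k$ violated indices throughout. So every right step is made in one of these two. Pivots in the timer and the chain are left steps. It follows that pivots in the timer are orderly, and that the chain moves only when the timer has fewer than $k$ violated indices.

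By Lemma 4.3, some pivot of the chain is made with $k<f\le2k$. The timer then has positive input, so it must have reached position $2^{L'}-1\ge L^3$. It started the phase at zero, so the phase has at least $L^3$ steps. The last pivot of the chain is made with $f>2k$, when the timer has negative input and must be back at zero. Thus *every round that starts with $Y>0$ starts with the timer at position zero.*

Regard the draws of $r$ as an infinite independent sequence. Let $V$ be the number of negative values among the first $L^3$ draws from the start of the backward phase. This variable is binomial and independent of the earlier history. By Lemma 3.2, any $2kL$ successive pivots among those made in the counter and the shield include a crossing, which decreases $Y$. Writing $Y_t$ for the value at the start of round $t$, we conclude that
$$Y_{t+1}\le\max\left(0,\;Y_t+U-\lfloor V/(2kL)\rfloor\right).\tag{2}$$
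Moreover,
$$\mathbb E\exp\left(-\theta\lfloor V/(2kL)\rfloor\right)\le\exp(\theta)\left(1-\alpha+\alpha\exp\left(-\tfrac{\theta}{2kL}\right)\right)^{L^3}=\exp(-\Omega(L^2)).\tag{3}$$

*The drift.* Let $Z_t=\exp(\theta Y_t)$ if round $t$ starts before $Y$ has reached $N$, and $Z_t=0$ otherwise. Take $L$ large. If $Y_t>0$, the first bound in (1) applies. Together with (2) and (3), it shows that the conditional expectation of $Z_{t+1}$ is at most $Z_t+1$. If $Y_t=0$, that expectation is at most $B$. Since $Z_0=1$, we get $\mathbb EZ_t\le(t+1)B$.

For $Y$ to reach $N$ in round $t$, we need $Y_t+U\ge N$. By (1) and Markov's inequality, this has probability at most $(t+1)B^2\exp(-\theta N)$. The probability that it happens within the first $T$ rounds is therefore at most $T^2B^2\exp(-\theta N)$. Put
$$T=\left\lfloor\frac{\exp(\theta N/2)}{2B}\right\rfloor=\exp(\Omega(2^L)).$$
With probability at least $\frac34$, the algorithm completes $T$ rounds. ∎

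The expectation in Theorem 5.1 is allowed to be infinite. By Proposition 2.5, it is finite, and at most $\exp(O(2^n))$, whenever $\rho(1)>0$ or $\rho(-1)>0$. For the coin toss between the least and the greatest violated index, the worst case thus lies between $\exp(2^{n/2-O(\log n)})$ and $\exp(O(2^n))$.

Murty's algorithm and RANDOM-EDGE avoid this behavior for different reasons. The first never repeats a vertex, and the second can always follow a shortest path to the sink. RANDOM-EDGE($k$) with a short list has neither property. We have not determined its exact rate: Corollary 4.6 places $\log\log E(n,k)$ between $\Omega(n/k)$ and $O((n/k)\log k)$, and it is open whether the factor $\log k$ is needed.
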